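# Blind Juggling of a Stick: Every Bounded Routine Is Close to One That Is Stable Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which motions of a stick in three-dimensional space can be sustained by a juggler that measures nothing. The juggler is one frictionless ball on a prescribed path, and impacts obey Newton's law with restitution $0<e<1$. A routine is any sequence of flights and strikes normal to the stick, periodic or not. It is bounded if its velocities are bounded, its flight times and impulses are bounded above and away from zero, and its strikes stay away from the ends of the stick. We prove that every bounded routine, after an arbitrarily small change of its strikes, can be made locally exponentially stable in open loop. No controllability or genericity assumption is needed. Errors decay at the rate $e^{1/5}$ per strike, and no frictionless open-loop juggler with this restitution does better. The same holds, with rate $e^{1/6}$, for every convex body with analytic surface that is not a solid of revolution, if a few arbitrarily weak strikes may be added. These are existence results: the region of attraction and the required accelerations are not estimated.

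## Nomenclature

| Symbol | Meaning |
|---|---|
| $a,\ z$ | radius and center of the ball |
| $d,\ n$ | degrees of freedom of the object; $n=2d$ |
| $e$ | coefficient of restitution |
| $h,\ v$ | position and velocity of the center of mass of the stick |
| $u$ | unit vector along the stick |
| $r$ | signed distance from the center of mass to the struck point |
| $x=(q,p)$ | configuration and momentum |
| $\phi,\ w$ | gap between ball and object, and its rate of change |
| $I,\ \nu$ | magnitude and direction of an impulse |
| $t_k,\ \sigma_k$ | strike times and sampling times |
| $\Omega$ | canonical symplectic form |

## 1 Introduction

A juggler touches an object only at isolated instants, and errors accumulate during the flights in between. The usual remedy is to measure the object and correct the next strike. A basic question in nonprehensile manipulation is when such measurements are needed at all.

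For balls, several patterns are known to need none. Schaal and Atkeson [1] studied open-loop stable juggling strategies, including one for a planar devil-stick. Ronsse, Lefèvre and Sepulchre stabilized orbits of a vibrating wedge without sensors [2], and later studied feedback from impact times [3]. Reist and D'Andrea [4] used a curved, decelerating paddle to juggle a ball without sensing. Each of these designs is tied to particular patterns. A motion planned for another purpose is in general unstable in open loop; see [5] for a recent instance.

For sticks, the designs based on complete dynamic models use feedback. Kant and Mukherjee treated planar symmetric juggling [6, 7]. Khandelwal, Kant and Mukherjee [8] modeled a stick in three dimensions under normal impulses, found its rotationally symmetric motions, and stabilized them locally by state feedback. Propeller motions and further planar motions were stabilized by feedback in [9, 10]. We know of no earlier proof of open-loop asymptotic stability for any motion of the model of [8].

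We add the mechanics of impact to that model and treat all its bounded motions at once. For frictionless impacts with $0<e<1$, we prove the following.

- Every bounded routine of the stick is arbitrarily close to one that a single ball performs with local exponential stability and no sensing, not even of impact times.
- The best possible convergence rate is $e^{1/5}$ per strike, and it is attained near every bounded routine.
- With a few weak extra strikes, the same is true, with rate $e^{1/6}$, for every analytic convex body that is not a solid of revolution.

It is known that the acceleration of a paddle at impact acts like a feedback gain on the timing error [1, 3, 4]. Varying it from strike to strike therefore amounts to time-varying memoryless output feedback. The pole assignment and nullification theorems for such feedback [11, 12, 13] do not apply here. They assume controllability and observability, which may fail along a routine. They also need gains that change the determinant, which an impact does not allow.

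Our proof has two main steps. First, the linearized impact extends analytically to zero impulse. There it can be analyzed exactly, and analyticity shows that along almost every sufficiently long motion the accelerations can produce any linearization with the correct determinant. Second, every sufficiently long motion of the stick can be made linearly controllable by a small change that keeps its end states. This allows the generic motions of the first step to be spliced into any routine.

Passing to a nearby motion with a better linearization is the idea of Coron's return method [14] and Sontag's nonsingular controls [15]. Prescribing derivatives along an orbit is in the spirit of Franks' lemma [16]. Lemma 3 is related to McLaughlin's classification of groups generated by transvections [17].

Section 2 states the results. Section 3 linearizes the dynamics, and section 4 shows how the linearization can be assigned. Section 5 completes the design. Special cases are discussed in section 6, and section 7 concludes. An algebraic lemma is proved in the Appendix.

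## 2 Problem Description

The juggled object is one of the following.

- The *stick* of [8]. This is the segment $\{h+ru:|r|\le\ell/2\}$, with $q=(h,u)\in\mathbb R^3\times S^2$ and $d=5$. Units are chosen so that its mass and transverse moment of inertia equal 1.
- A *convex body*. By this we mean a compact convex rigid body with real-analytic boundary that is not a solid of revolution. Its inertia tensor is positive definite, and $d=6$.

In flight the object moves under gravity alone. The flow $\Phi^t$ is analytic, symplectic and defined for all real $t$. Distances between states are measured in the Sasaki metric of the kinetic energy. This metric is invariant under rigid motions, and its volume is the symplectic volume.

The juggler is a ball of radius $a>0$ whose center follows a prescribed path $z(t)$. The gap is
$$\phi(q,z)=\operatorname{dist}(z,\text{object})-a .$$
Let $\mathcal C(q)$ be the set of $z$ with $\phi(q,z)=0$. For the stick we keep only its cylindrical part, where $|r|<\ell/2$. Then $\mathcal C(q)$ is a connected analytic surface, and $\phi$ is analytic near it. Put $\nu=-\partial_z\phi$ and $\mu=|\partial_q\phi|^2>0$, where the norm is that of the kinetic energy.

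A *strike* is a triple $(t,z,I)$ with $z\in\mathcal C(q(t))$ and $I>0$. It acts by
$$p^+=p^-+I\,\partial_q\phi. \tag{1}$$
For the stick, with $F=I\nu$, this reads
$$F\perp u,\qquad v^+=v^-+F,\qquad \dot u^+=\dot u^-+rF, \tag{2}$$
as in [8]. In an actual impact the impulse is set by Newton's law $w^+=-ew^-$, where $w=d\phi/dt$. Equivalently,
$$I=-(1+e)\,w^-/\mu. \tag{3}$$

**Definition 1.** A *routine* is a trajectory on $t\ge0$ made of flights and strikes at times $0<t_1<t_2<\cdots$. It is *bounded* if the flight times and impulses lie in a compact subset of $(0,\infty)$, the velocities are bounded and, for the stick, $\sup_k|r_k|<\ell/2$.

The position need not be bounded. We fix sampling times $\sigma_0=0$ and $\sigma_k\in(t_k,t_{k+1})$, uniformly separated from the strike times. Two routines are *$\varepsilon$-close* if corresponding strikes, and the states at the sampling times, differ by less than $\varepsilon$. A routine is *periodic* if it repeats, together with its sampling times, up to a fixed translation and rotation about the vertical.

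**Definition 2.** A routine $x(t)$ is *performed blind with rate $\rho$* if there is a smooth path $z(t)$, with bounded velocity and acceleration, such that:

- the routine is a solution of the flight dynamics and the impact law (1), (3);
- every solution $x'$ with $x'(0)$ near $x(0)$ has exactly one impact in each interval $(\sigma_{k-1},\sigma_k)$, and for a constant $C$,
$$\operatorname{dist}\big(x'(\sigma_k),x(\sigma_k)\big)\le C\rho^k\operatorname{dist}\big(x'(0),x(0)\big)\qquad(k\ge0).$$

A *piece* is a trajectory on a compact time interval with finitely many strikes, all in its interior. With the interval and initial state fixed, the final state is a smooth function $\mathcal E$ of the strikes. The piece is *regular* if $D\mathcal E$ is onto, that is, if its linearization is controllable.

**Theorem 1.** There is an absolute constant $N_0$ with the following property. Let $0<e<1$, $a>0$, $\varepsilon>0$ and $N\ge N_0$. Every bounded routine of the stick is $\varepsilon$-close to a routine that has the same states at $\sigma_0,\sigma_N,\sigma_{2N},\dots$ and is performed blind with rate $e^{1/5}$. If the given routine is periodic with a period of $N$ strikes, the new routine and the path of the ball can be taken periodic with that period.

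**Theorem 2.** Theorem 1 holds for a convex body as defined above, with rate $e^{1/6}$, provided that up to 24 extra strikes of impulse less than $\varepsilon$ may be inserted after every $N$-th strike. No extra strikes are needed if, for some $N'\le N-N_0$, every limit of translated pieces of the routine on the intervals $[\sigma_k,\sigma_{k+N'}]$ is regular.

For a periodic routine and large $N$, the last condition is controllability of the linearized period map.

**Theorem 3.** Definition 2 forces $\rho\ge e^{1/d}$. This remains true if the ball is replaced by any frictionless obstacles in prescribed motion, provided each impact has restitution $e$, a smooth gap function and $w^-<0$.

## 3 System Dynamics

### 3.1 Impulsive Dynamics

For a function $f(q,p)$ write $X_f=(-\partial_pf,\partial_qf)$, and choose the sign of $\Omega$ so that $df=\Omega(X_f,\cdot)$. At a strike define
$$b=X_\phi=(0,\partial_q\phi),\qquad c=d\phi=\Omega(b,\cdot).$$
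Thus $cb=0$, and $1+\kappa bc$ is a shear of determinant one.

Take the nominal strike time to be $0$. The *impact map* flows a nearby state to its own impact time, applies (1) and (3), and flows back to time $0$. The linearization of a piece is the product of the derivatives of its flights and impact maps.

**Lemma 1.** Let a strike $(0,z,I)$ act on the state $x$. Give the ball velocity $V\nu$ and acceleration $\alpha\nu$ at that instant, where
$$V=\partial_q\phi\cdot\dot q^-+\mu I/(1+e).$$
Then the impact delivers the impulse $I$, and the derivative of the impact map is
$$S(x,z,I)\,(1+\kappa\,bc). \tag{4}$$
The *gain* $\kappa$ is an affine function of $\alpha$, with nonzero slope and with coefficients continuous in $(x,z,I)$. The map $S$ extends analytically to all real $I$, and $\det S=e^2$. At $I=0$ it is multiplication by $-e$ on a symplectic plane, and the identity on the symplectic complement of that plane.

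*Proof.* The choice of $V$ gives $w^-=-\mu I/(1+e)$, which is (3). Let
$$\Psi_t^{J}(q,p)=\big(q,\;p+J\,\partial_q\phi(q,z(t))\big),\qquad G(x,\tau,J)=\Phi^{-\tau}\Psi^{J}_\tau\Phi^\tau x .$$
The impact map is $G$, evaluated at the impact time $\tau(x)$ and at $J(x)=-(1+e)(w/\mu)(\Phi^\tau x,\tau)$. At the nominal state,
$$d\tau=-\frac{c}{w^-}=\frac{1+e}{\mu I}\,c .$$

Since $G(x,\tau,0)=x$, we have $\partial_\tau G|_{\tau=0}=J\,U$ with $U$ analytic. At $J=0$, the vector $\partial_JG$ is the Hamiltonian vector field of the gap at time $\tau$, regarded as a function of the state at time $0$. Differentiating in $\tau$ gives $U=X_w$ at $J=0$.

By the chain rule, the derivative of the impact map is
$$S-\frac{(1+e)^2}{\mu I}\,\frac{d}{dt}\Big(\frac w\mu\Big)\,bc,\qquad
S=D\Psi^I_0+(1+e)\Big[\frac{Uc}{\mu}-b\;d\Big(\frac w\mu\Big)\Big]. \tag{5}$$
Here $d/dt$ is taken along the incoming flight. The acceleration enters only through the term $-\alpha/\mu$ of $\frac d{dt}(w/\mu)$, and $S$ is analytic for all real $I$. From $dw(b)=\mu$ and $d\mu(b)=cb=0$ we get $Sb=-eb$. Hence (5) has the form (4).

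The $q$-component of $U$ is $(\dot q^--\dot q^+)/I=-\nabla\phi$. In the variables $(\delta q,\delta p)$, both maps in (5) are therefore block triangular, with diagonal blocks
$$1-\frac{1+e}{\mu}\,\nabla\phi\otimes\partial_q\phi,\qquad 1-\frac{1+e}{\mu}\,\partial_q\phi\otimes\nabla\phi .$$
Each block has determinant $-e$.

At $I=0$ we have $w=0$, so
$$S=1+\frac{1+e}{\mu}\,(X_w\,c-b\,dw).$$
Since $c(X_w)=\Omega(b,X_w)=-\mu$, the vectors $b$ and $X_w$ span a symplectic plane on which $S=-e$. Its symplectic complement is $\ker c\cap\ker dw$, on which $S=1$. ∎

*Proof of Theorem 3.* The computation of the determinant holds for any smooth gap function $\phi(q,t)$. Flights preserve volume, so the linearization over $k$ strikes has determinant $e^{2k}$. Its norm is at most $C\rho^k$. Hence $e^{2k}\le(C\rho^k)^{2d}$ for all $k$. ∎

### 3.2 Continuous-time Dynamics

Extend one flight $q(t)$ to all real times. The set
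$$\Lambda=\{(t,z):t\in\mathbb R,\ z\in\mathcal C(q(t))\}$$
is a connected analytic manifold. For $\lambda\in\Lambda$, pull $b$, $c$ and $S|_{I=0}$ back to time $0$ by the linearized flight. Call the results $b_\lambda$, $c_\lambda$ and $R_\lambda$. Since the flight is symplectic, $c_\lambda=\Omega(b_\lambda,\cdot)$, and $R_\lambda$ has the form described at the end of Lemma 1.

**Lemma 2.** The vectors $b_\lambda$ span the tangent space for every flight of a convex body, and for every flight of the stick with $\dot u\ne0$. The same holds if $t$ is restricted to an open interval.

*Proof.* A vector annihilated by all $c_\lambda$ gives a linearized flight $\delta q(t)$ with $\partial_q\phi\cdot\delta q(t)=0$ for all $(t,z)\in\Lambda$. By analyticity, vanishing on an interval of times implies vanishing for all times.

For a convex body, $\delta q(t)$ is an infinitesimal rigid motion tangent to the surface. If nonzero, it would generate a group of rotations preserving the body, which is excluded.

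For the stick, $\nu\cdot(\delta h+r\,\delta u)=0$ for all $|r|<\ell/2$ and all $\nu\perp u$. Hence $\delta u=0$ and $\delta h(t)\parallel u(t)$. Now $\delta h$ is affine in $t$, so if it is nonzero its direction converges as $t\to\infty$. But $u$ rotates uniformly, so $\delta h=0$.

In both cases $\delta q\equiv0$, and the vector is zero. ∎

## 4 Hybrid Dynamic Model

### 4.1 Strikes of Zero Impulse

Strikes of zero impulse do not disturb a flight. They can therefore be composed formally, at any times and in any order. They serve only to show that a certain analytic function is nonzero, and the juggler never executes them.

**Lemma 3.** Let $0<e<1$, and suppose that the $b_\lambda$ span. Then the products of $n^2-1$ matrices of the form
$$g=e^{-1/d}R_\lambda(1+\kappa\,b_\lambda c_\lambda),\qquad\lambda\in\Lambda,\ \kappa\in\mathbb R, \tag{6}$$
are Zariski dense in $SL_n(\mathbb C)$.

*Proof.* Let $Z_k\subset SL_n(\mathbb C)$ be the Zariski closure of the products of $k$ such matrices. It is irreducible, being the closure of an analytic image of a connected manifold. For every $g$ in (6), both $gZ_k$ and $Z_kg$ lie in $Z_{k+1}$. It suffices to show that $\dim Z_{k+1}=\dim Z_k$ implies $Z_k=SL_n(\mathbb C)$.

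If the dimensions agree, then $gZ_k=Z_{k+1}=Z_kg$ for every $g$. The algebraic group
$$\Gamma=\{A\in SL_n(\mathbb C):AZ_k=Z_k\}$$
then contains every $g^{-1}g'$ and is normalized by every $g$. So its Lie algebra $\mathfrak g$ contains each $b_\lambda c_\lambda$ and is normalized by each $R_\lambda$. We have
$$[b_\lambda c_\lambda,\;b_{\lambda'}c_{\lambda'}]=\Omega(b_\lambda,b_{\lambda'})\,(b_\lambda c_{\lambda'}+b_{\lambda'}c_\lambda).$$
The scalar factor is analytic and not identically zero, so it is nonzero on a dense subset of $\Lambda\times\Lambda$. By continuity, $\mathfrak g$ contains $b_\lambda c_{\lambda'}+b_{\lambda'}c_\lambda$ for all $\lambda,\lambda'$. These matrices span the symplectic algebra $\mathfrak{sp}_n$, because the $b_\lambda$ span.

The $\mathfrak{sp}_n$-module $\mathfrak{sl}_n/\mathfrak{sp}_n$ is the traceless part of the second exterior power of $\mathbb C^n$, which is irreducible [18, §17.2]. Hence $\mathfrak g$ is $\mathfrak{sp}_n$ or $\mathfrak{sl}_n$. By Schur's lemma, a matrix that normalizes $\mathfrak{sp}_n$ multiplies $\Omega$ by a constant. But $R_\lambda$ multiplies $\Omega$ by $e^2\neq1$ on a plane and by $1$ on its complement. Thus $\Gamma=SL_n(\mathbb C)$, and so $Z_k=SL_n(\mathbb C)$. ∎

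### 4.2 Assignment of the Linearized Map

Zariski density alone does not provide real solutions. These come from the next lemma, which is proved in the Appendix. Let $\mathcal Q$ be the set of pairs $(b,c)$, a real column and a real row of length $n$, with $cb=0$.

**Lemma 4.** For $n\ge3$ there are an integer $M=M(n)$ and a polynomial $\mathcal P$, not identically zero on $\mathcal Q^M$, with the following property. At every point of $\mathcal Q^M$ with $\mathcal P\ne0$, each $A\in SL_n(\mathbb R)$ can be written as
$$A=(1+\kappa_Mb_Mc_M)\cdots(1+\kappa_1b_1c_1),\qquad\kappa_j\in\mathbb R .$$
The $\kappa_j$ can be taken bounded when $A$ ranges over a compact set and the point ranges over a compact subset of $\{\mathcal P\ne0\}$.

Put $N_1=1+Mn^2$, and consider a piece with $N_1$ strikes. After the first strike, divide the rest into $M$ groups of $n^2$, and *mark* the last strike of each group. Fix the gains of the unmarked strikes, and fix a basis of the initial tangent space.

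Let $T_j$ be the linearization from the start of the piece to just before the $j$-th marked strike, with all marked gains zero. Let $(b_j,c_j)=(T_j^{-1}b,\;cT_j)$, where $(b,c)$ belongs to that strike. By (4), the linearization of the whole piece is
$$A_0\,(1+\kappa_Mb_Mc_M)\cdots(1+\kappa_1b_1c_1), \tag{7}$$
where $A_0$ does not depend on the marked gains $\kappa_j$.

Call the piece *tunable* if $\mathcal P(b_1,c_1,\dots,b_M,c_M)\neq0$ for some choice of the unmarked gains and the basis. This condition is open in the initial state and the strikes. By Lemmas 1 and 4, the accelerations of the ball can give a tunable piece any linearization of determinant $e^{2N_1}$, without changing the piece itself.

**Proposition 1.** For every initial state and time interval, the tunable pieces are dense among the pieces with $N_1$ strikes.

*Proof.* Allow the strike times to be arbitrary real numbers, in any order, with flights run backward where necessary. Allow arbitrary real impulses. These formal pieces, together with their unmarked gains, form an iterated analytic fiber bundle with connected fibers. They are therefore a connected analytic manifold, in which the true pieces form an open subset. By Lemma 1, $\mathcal P(b_1,\dots,c_M)$ is analytic on this manifold. It suffices to show that it is not identically zero.

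Choose the first strike so that Lemma 2 applies to the outgoing flight. For the stick this only requires $\dot u^+\ne0$. Give all later strikes zero impulse, and fix the times and positions of the marked ones. Identify tangent spaces by the linearized flight. Then
$$T_1=G_1B,\qquad T_j=G_jR_{j-1}T_{j-1},$$
where $B$ and the $R_j$ are fixed invertible matrices, and $G_j$ comes from the unmarked strikes of group $j$.

By Lemma 3, the $G_j$ range independently over a Zariski dense subset of a coset of $SL_n(\mathbb C)$. Hence $(T_1,\dots,T_M)$ ranges over a Zariski dense subset of a product of cosets. For $n\ge3$, the group $SL_n(\mathbb C)$ acts transitively on the pairs with $b\ne0$, $c\neq0$ and $cb=0$. The tuples $(b_j,c_j)$ are therefore Zariski dense in $\mathcal Q^M$, and $\mathcal P$ does not vanish on all of them. ∎

## 5 Open-Loop Design for Juggling

Making a piece tunable moves its final state. The strikes that follow must bring the object back to the given routine, even if that routine has an uncontrollable linearization.

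### 5.1 Returning the Stick to Its Routine

**Proposition 2.** Every piece of the stick with at least $289$ strikes is a limit of regular pieces with the same time interval, end states and number of strikes.

*Proof.* Let $\mathcal F$ be the set of pieces with these data that lie in a given open neighborhood of the piece. Consider two integer functions on $\mathcal F$: the rank of $D\mathcal E$, and the number of $k$ with $u(t_{k+1})\neq\pm u(t_k)$. Choose a *base piece* that maximizes their sum. Both functions are lower semicontinuous, so both are constant on $\mathcal F$ near the base piece.

We show that the base piece is regular. Suppose instead that $\pi D\mathcal E=0$ there for some covector $\pi\ne0$.

*Step 1: Coordinates.* Near each $u(t_k)$ choose a smooth orthonormal frame $f_1(u),f_2(u)$ of $u^\perp$. Call strike $k$ *central* if $r_k=0$ on the base piece.

- At a central strike, use $t_k$, $r_k$ and the two frame components of $F_k$.
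- At any other strike, use $t_k$, the angle $\psi_k$ of $\nu_k$ in the frame, $\varrho_k=r_kI_k$, and $I_k$.

The frame components in the first case, and $I_k$ in the second, are the *force variables*. Changing only these variables from the base piece does not affect $u(t)$. It changes the final $(h,v)$ linearly, through $\sum F_k$ and $\sum t_kF_k$.

Extend $\pi$ as a constant covector in coordinates that include the Cartesian $(h,v)$. Then
$$\pi\mathcal E=\sum_kP(t_k)\cdot F_k+\big(\text{a function of the final }(u,\dot u)\big),$$
where $P(t)\in\mathbb R^3$ is a fixed affine function of $t$.

Transport $\pi$ backward along the piece, keeping the coordinates of the strikes fixed. On each flight it takes the form
$$P\cdot\delta v-\dot P\cdot\delta h+W\cdot(\delta u)'-W'\cdot\delta u . \tag{8}$$
Here the prime is the covariant derivative on $S^2$, and $W$ is a Jacobi field along $u(t)$. The transport is invertible, so (8) is never the zero covector. Write $W_k=W(t_k^+)$.

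*Step 2: A bound on second derivatives.* Let $y$ be a change of the force variables with $D\mathcal E\,y=0$. The line through the base piece in direction $y$ lies locally in $\mathcal F$, so $D\mathcal E$ has constant rank along it. Any $\xi\in\ker D\mathcal E$ therefore extends to a smooth kernel vector along this line. Differentiating and applying $\pi$ gives $\pi D^2\mathcal E(y,\xi)=0$.

These $y$ have codimension at most 6 among the force variables, and these $\xi$ have codimension at most 9. So the matrix of $\pi D^2\mathcal E$, with rows indexed by the force variables and columns by all variables, has rank at most 15.

At the base piece and at nearby pieces, the derivatives of $\pi\mathcal E$ in the force variables of strike $k$ are
$$f_i\cdot\big(P(t_k)+r_kW_k\big)\quad\text{(central)},\qquad \nu_k\cdot P(t_k)\quad\text{(otherwise)}. \tag{9}$$
At the base piece, (9) has zero derivative in the variables of all later strikes. The matrix is thus block triangular, and at most 15 of its diagonal blocks are nonzero. Call a strike *quiet* if its diagonal block is zero.

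*Step 3: Identities at a quiet strike.* We claim that at a quiet strike, for some scalar $s_k$,
$$P(t_k)=s_ku(t_k),\qquad W_k=0,\qquad f\cdot(\dot P-s_k\dot u^-)=0 . \tag{10}$$
The last identity holds for all $f\perp u$ if the strike is central, and for $f=\nu_k$ otherwise.

At a central strike, the vanishing of (9) gives the first identity. The vanishing of its $r_k$-derivative gives the second.

At any other strike, the vanishing of (9) and of its $\psi_k$-derivative gives the first identity. The derivatives of $\pi\mathcal E$ in $\varrho_k$ and $\psi_k$ are $\nu_k\cdot W_k$ and $\partial_\psi\nu_k\cdot(I_kP+\varrho_kW_k)$. Both vanish and $\varrho_k\ne0$, which gives the second identity.

In both cases the third identity is the $t_k$-derivative of (9), because $u\cdot\dot f=-f\cdot\dot u^-$.

With the coordinates of the strike fixed, (2) gives $u\cdot\delta F_k=-F_k\cdot\delta u$. Substituting this and (10) in (8) shows that $W(t_k^-)=0$ and
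$$W'(t_k^-)=W'(t_k^+)+s_kF_k. \tag{11}$$

If $P\not\equiv0$, it vanishes at no more than one strike. Since $289=17^2$, there is a run of 17 consecutive quiet strikes on which either $P\equiv0$ or every $s_k\ne0$. Call the middle 15 strikes of the run *interior*.

On each flight within the run, $W$ vanishes at both ends. Call the flight *active* if $W\not\equiv0$ on it. An active flight joins conjugate points of $S^2$. So on an active flight $\dot u\neq0$, the end directions agree up to sign, and at both ends $W'$ is nonzero and normal to the plane of rotation.

*Step 4: The case $P\not\equiv0$.* By (11), every interior strike is adjacent to an active flight. At the ends of such a flight, the affine function $P$ takes parallel nonzero values. Hence $P(t)$ stays on one line through the origin, and $\dot P\parallel u(t_k)$ throughout the run. Now (10) gives $f\cdot\dot u^-=0$.

At an interior central strike this means $\dot u=0$ on both sides. Neither adjacent flight is then active, which is impossible.

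At any other interior strike, $\nu_k\cdot\dot u^-=0$ and $\nu_k\cdot\dot u^+=\varrho_k\neq0$. The vector $W'(t_k^-)$ is either zero, or normal to both $u$ and $\dot u^-\neq0$. In either case it is a multiple of $\nu_k$. By (11), so is $W'(t_k^+)$. But $W'(t_k^+)\perp\dot u^+$, so $W'(t_k^+)=0$.

Thus no flight that follows an interior strike is active. The second interior strike then has no adjacent active flight, a contradiction.

*Step 5: The case $P\equiv0$.* Since (8) is nonzero, every flight of the run is active. So $u(t_k)=\pm u_0$ throughout the run, for one unit vector $u_0$. By (11), $W'$ is continuous, so all these flights rotate in one plane $\Pi$ containing $u_0$.

We find pieces in $\mathcal F$, arbitrarily near the base piece, for which the directions at the strikes of the run are not all parallel. Nonparallel pairs elsewhere persist, so this contradicts the choice of the base piece. For any three strikes, choose nonzero weights $\gamma_k$ with $\sum\gamma_k=\sum\gamma_kt_k=0$. Let $\eta\ne0$ be small.

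Suppose first that at most two interior strikes are central. Then five consecutive interior strikes are not central, and by (2) their impulses lie in $\Pi$. Add $\eta\gamma_ku_0$ to the middle three impulses. The angle of the stick in $\Pi$ is piecewise linear in time. Change its values at those three strikes so that the stick is normal to the new impulses, and interpolate linearly. Adjust $r_k$ at all five strikes to produce the required jumps of angular velocity. The end states are unchanged, and $u(t_k)\ne\pm u_0$ at the middle strikes.

Suppose instead that three interior strikes are central, and label them $1,2,3$. While they remain central, their times and impulses do not affect $u(t)$. Let $f\in\Pi$ be a unit vector normal to $u_0$. After adding $\eta\gamma_kf$ to $F_k$, we may assume $F_k\cdot\dot u(t_k)\neq0$ for all three.

The equation $F_k\cdot u(t_k)=0$ now determines $t_k$ as a smooth function of an unconstrained $F_k\in\mathbb R^3$. Its variation $\delta t_k$ is proportional to $u_0\cdot\delta F_k$. The end states are preserved as long as
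$$\Big(\sum_{k=1}^3 F_k,\ \sum_{k=1}^3t_k(F_k)\,F_k\Big)\in\mathbb R^6$$
is preserved.

The derivative of this expression in $(F_1,F_2)$ is invertible. Indeed, take a vector in its kernel. Since $u_0\cdot F_k=0$ and $t_1\ne t_2$, the $u_0$-components give $u_0\cdot\delta F_k=0$. Hence $\delta t_k=0$, and then $\delta F_1=\delta F_2=0$. By the implicit function theorem we may tilt $F_3$ so that $u_0\cdot F_3\neq0$, and compensate with $F_1,F_2$. Then $u(t_3)\ne\pm u_0$. ∎

### 5.2 Returning a Convex Body to Its Routine

The next proof borrows the positive spanning argument for frictionless grasps from [19].

**Proposition 3.** On any time interval, a flight of a convex body can be replaced by a regular piece with the same end states and at most 24 strikes, all of arbitrarily small impulse.

*Proof.* Uniform pressure on a closed surface exerts no force and no torque. So at each time the vectors $b_\lambda$ integrate to zero over the surface of the body. A linear functional that is nonnegative on all $b_\lambda$ from the open interval must therefore vanish on all of them. By Lemma 2 it is zero. Hence these vectors span $\mathbb R^{12}$ with nonnegative coefficients.

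By Steinitz's theorem, at most 24 of them already do so. This property is open, so their times may be taken distinct. As a function of the corresponding impulses, the final state is a submersion at $0$. The kernel of its derivative contains a vector with all entries positive. The level set through $0$ contains a curve tangent to this vector, and that curve supplies the required pieces. ∎

### 5.3 Stabilization

*Proof of Theorems 1 and 2.* Let $N_0=N_1+289$, using the larger of the values of $N_1$ for $n=10$ and $n=12$. Cut the routine at $\sigma_0,\sigma_N,\sigma_{2N},\dots$ into *blocks*. Since the routine is bounded, the blocks, translated to start at time $0$ and position $0$, have compact closure $\mathcal B$ in the space of pieces.

*Changing one block.* Take $B\in\mathcal B$. Split it into a head with $N_1$ strikes and a tail. Replace the tail by a nearby regular piece with the same end states. For the stick, use Proposition 2. For a convex body, apply Proposition 3 after the last strike; under the additional hypothesis of Theorem 2 the tail is already regular.

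Next, use Proposition 1 to replace the head by a tunable head with the same initial state. If the new head is close enough to the old one, a small change of the regular tail restores the final state. The resulting block $B'$ is regular, has a tunable head, and has the end states of $B$. It is as close to $B$ as we wish.

*Uniform choice.* The map from a piece to its duration and two end states is a submersion at $B'$. So a small compact neighborhood of $B'$ realizes the duration and end states of every block near $B$. Take this neighborhood so small that $\mathcal P\neq0$ on it, with fixed unmarked gains and a continuous choice of basis.

By compactness of $\mathcal B$, finitely many such neighborhoods contain an $\varepsilon$-close replacement for every block of the routine. The replacements have the original end states, so they join into a bounded routine.

*Choice of accelerations.* Suppose that the $j$-th new block has $K_j$ strikes. Set the gains in its tail to zero. By (7) and Lemma 4, the marked gains can be chosen so that the linearization of the block is
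$$\theta_jO_j,\qquad\theta_j=e^{K_j/d}, \tag{12}$$
where $O_j$ is an orientation-preserving isometry between the end tangent spaces. This is possible because (12) has determinant $e^{2K_j}$. Compactness and Lemma 4 give a bound on the gains that is independent of $j$. Lemma 1 converts the impulses and gains into bounded velocities $V_k$ and accelerations $\alpha_k$.

*Path of the ball.* Near $t_k$ set
$$z(t)=z_k+\big[V_k(t-t_k)+\tfrac12\alpha_k(t-t_k)^2\big]\nu_k .$$
Along the routine, the gap has one-sided derivatives $-\mu I_k/(1+e)$ and $e\mu I_k/(1+e)$ at $t_k$. It is therefore at least a fixed multiple of $|t-t_k|$ on an interval of uniform length.

During a flight, the positions of $z$ with positive gap form the exterior of a moving compact convex set, which is connected. Consecutive quadratic arcs can thus be joined by a smooth arc with positive gap. Up to translation, the data of a flight range over a compact set. An arc chosen for one set of data serves all nearby data after a small change near its ends. Finitely many model arcs therefore suffice. The resulting path has bounded derivatives of each positive order, and its gap is at least a fixed multiple of $\min_k|t-t_k|$.

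*Convergence.* These bounds imply that a solution starting within a uniform distance of a block has exactly one impact near each nominal strike, and no others. They also give a uniform bound on the second derivatives of the block maps. Let $\Delta_j$ be the distance to the routine at the start of block $j$. By (12),
$$\Delta_{j+1}\le\theta_j\Delta_j\,(1+C_1\Delta_j).$$
For small $\Delta_0$ the $\Delta_j$ decay geometrically, so $\prod_j(1+C_1\Delta_j)\le2$. Hence $\Delta_j\le2\,\theta_0\cdots\theta_{j-1}\Delta_0$. The growth within a block is uniformly bounded, which gives the rate $e^{1/d}$ per strike.

For a periodic routine, make the same choices in every block. ∎

## 6 Special Cases

### 6.1 Rotationally Symmetric and Planar Juggling

In the notation of [8], the steady motions with $\beta^*\in(0,\pi/2)$, $\Delta\alpha^*\in(0,\pi]$ and $\delta^*>\delta_{\min}$ are bounded periodic routines. Each is therefore arbitrarily close to a periodic routine performed blind with rate $e^{1/5}$. Theorem 1 also covers every bounded routine among the planar and propeller motions of [6, 7, 9, 10]. The nearby routine need not be planar, and its stability includes disturbances out of the plane.

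**Remark 1.** In the periodic case, the period map, composed with the inverse of the repeating rigid motion, has an attracting hyperbolic fixed point. By the implicit function theorem, the same path of the ball sustains a nearby stable motion after sufficiently small changes in the restitution or the inertia of the object.

### 6.2 Several Sticks

Consider bounded routines of finitely many sticks. Suppose that their strike times are uniformly separated, and that the distances between the sticks stay above a constant greater than $2a$. Then one ball performs arbitrarily close routines for all of them at once, each with rate $e^{1/5}$.

To see this, design the strikes of each stick separately, with $\varepsilon$ small. The complement of finitely many disjoint compact convex sets in $\mathbb R^3$ is connected, so the quadratic arcs can be joined as in section 5.3.

### 6.3 Necessity of the Restrictions

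Theorem 1 is false with $\varepsilon=0$. Let a horizontal stick bounce vertically, struck at its center. A slow spin about the vertical does not alter the impacts. So for every path of the ball, the linearization has a solution that grows linearly in time.

The case $e=1$ is excluded by Theorem 3. Solids of revolution cannot all be admitted in Theorem 2: if the mass distribution is also axisymmetric, frictionless strikes conserve the axial spin, and errors in it never decay.

## 7 Conclusions

In the frictionless model with $0<e<1$, sensing is not needed for local stability of stick juggling, provided an arbitrarily small change of the routine is accepted. The routines that one ball can perform blind are dense among all bounded routines. Along a generic piece of sufficient length, the determinant is the only restriction on the open-loop linearization, and it fixes the best convergence rate.

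The construction is not economical. The constant $N_0$ is large, the accelerations and transients may be large, and the region of attraction may be small. Finding short designs under actuator limits, allowing friction, and removing the extra strikes from Theorem 2 remain open.

## Appendix - Products of Shears

*Proof of Lemma 4.* We steer one vector at a time by choosing inputs and dividing them by outputs, a device also used in [11, 12].

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and let
$$E_i=\{1+\mathbf e_if:\ f\text{ a real row with }f\mathbf e_i=0\}.$$
Gaussian elimination by row additions writes each $A\in SL_n(\mathbb R)$ as a product of a bounded number of elements of these groups. The same elimination pattern works for nearby matrices, with continuous coefficients. Inserting identity factors, we obtain one sequence $i_1,\dots,i_L$ with
$$SL_n(\mathbb R)=E_{i_L}\cdots E_{i_1},$$
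and the factors can be taken bounded when $A$ ranges over a compact set.

Take $M=L(n-1)(n+1)$. To each term $i$ of the sequence assign $n-1$ consecutive groups of $n+1$ shears. In a group, call the first $n$ shears *helpers* and denote their pairs by $(b_j,c_j)$, $j=1,\dots,n$. Denote the last pair by $(b,c)$.

Let $H$ be the product of all helpers in earlier groups, and put $y=H\mathbf e_i$. Define the helper gains by
$$b-y=\sum_{j=1}^n\beta_jb_j,\qquad\kappa_j=\frac{\beta_j}{c_j\big(y+\sum_{l<j}\beta_lb_l\big)}. \tag{13}$$
These helpers carry $y$ to $b$. The updated product $H'$ of helpers thus satisfies $H'\mathbf e_i=b$, and
$$(1+\kappa\,bc)\,H'=H'\big(1+\kappa\,\mathbf e_i(cH')\big).$$
The last factor lies in $E_i$, and its gain $\kappa$ is still free. If the rows $cH'$ of the $n-1$ groups are independent, these factors produce all of $E_i$. As the free gains vary, the full product then ranges over
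$$H_{\rm final}\,E_{i_L}\cdots E_{i_1}=SL_n(\mathbb R).$$

The construction needs three conditions: the helper columns in each group form a basis, the denominators in (13) are nonzero, and the rows $cH'$ for each term are independent. Taken in order, each condition is the nonvanishing of a rational function whose denominator is nonzero by the earlier conditions. Let $\mathcal P$ be the product of the numerators. The helper gains are continuous where $\mathcal P\neq0$, and the boundedness statement follows.

It remains to find one point of $\mathcal Q^M$ where all the conditions hold. Proceed group by group. Choose $b$ not parallel to $y$, put $b_1=b-y$, and complete $b_1$ to a basis by vectors not parallel to $b$. Then $\beta=(1,0,\dots,0)$. Choose rows $c_j$ with $c_jb_j=0$, $c_1y\ne0$, and $c_jb\neq0$ for $j>1$. Finally, $c$ is restricted only by $cb=0$, so $cH'$ can be any row that annihilates $\mathbf e_i$. ∎
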